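# A Log-Squared Lower Bound for Contraction Fixed Points as the Discount Factor Tends to One

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how many evaluations of a *quasilinear contraction mapping* Γ are needed to approximate its fixed point to relative error $\varepsilon\le1/2$ when the discount factor β is near 1. The transition densities are assumed to have $L_2$ norm at most $P$. The number of actions and the quasilinear function are unrestricted. Put $H=1/(1-\beta)$ and $\ell=\ln(2H/\varepsilon)$. We prove that if $P\ge P_0>\sqrt2$ and $H$ exceeds a fixed power of $P\ell$, then every algorithm, deterministic or randomized, needs at least of order $P^2\ell\ln H/\ln^3(P\ell)$ evaluations. This holds even for one variable and for densities that do not depend on the current state. The bound is sharp up to its denominator, since $O(P^2\ell\ln H)$ evaluations suffice for any number of variables. For fixed ε and $P>\sqrt2$ the optimal number of steps is therefore $(\ln H)^{2-o(1)}$, whereas for $P<\sqrt2$ it is $O(\ln H)$. The hard mappings come from zero-sum games. We count only evaluations of Γ.

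## 1 Introduction

This paper concerns the equation $V=\Gamma(V)$, where Γ is a quasilinear contraction mapping on the continuous functions of $d$ variables. Rust, Traub and Woźniakowski [13] introduced this class. It contains contractive Fredholm operators, Bellman operators and their smoothed versions, and the Shapley operators of zero-sum games. They gave conditions under which the fixed point problem is strongly tractable. One of these, (56) in [13], is that the $L_2$ norms of all transition densities are bounded by a number $P$.

The algorithm of [13] is successive approximation. It takes about $H\ln(1/\varepsilon)$ steps, where $H=1/(1-\beta)$. The authors leave aside the case of β near 1. They remark, citing [7, 14], that for moderate $d$ and $1/\varepsilon$ the number of steps can be reduced to order $\ln H$. We determine how far it can be reduced when the bound $P$ is the only assumption.

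The closest earlier results are for finitely many states. Chen, Li and Yannakakis [3] approximate the fixed point of a sup-norm contraction in $\mathbb R^D$ with $O(D\ln(H/\varepsilon))$ evaluations. Diakonikolas, Guzmán and Martínez-Rubio [4] show that this is optimal up to a factor $\ln D$ in the regime of high accuracy and weak contraction. If neither the number of states nor the transitions are restricted, methods that combine residuals linearly cannot avoid the factor $H$, see [6].

A model with $D$ equally weighted states has $P^2\le D$. It is therefore natural to expect that $P^2$ acts as an effective number of states, and that about $P^2\ln H$ steps suffice. We show that this is false. Let $\varepsilon\le 1/2$ and $\ell=\ln(2H/\varepsilon)$. Our main result, Theorem 2, says that for $P\ge P_0>\sqrt2$ and $H\ge(P\ell)^C$, at least

$$c\,\frac{P^2\,\ell\,\ln H}{\ln P\,\ln^2(P\ell)} \tag{1}$$

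evaluations of Γ are necessary. Here $c$ and $C$ depend only on $P_0$. Randomization, which breaks the curse of dimensionality in [12], does not help. Nor does it help to measure the error relative to the weighted Sobolev norm of [13], as long as the first weight is at least $H^{-1/4}$.

Two upper bounds show that little more can be said. By Theorem 3, $O(P^2\ell\ln(2H))$ evaluations always suffice, so the numerator of (1) is correct in all three parameters. By Theorem 1, $O(\ell)$ evaluations suffice for fixed $P<\sqrt2$, so the threshold $\sqrt2$ cannot be lowered.

The results have limits. The hard mappings use a nonconvex quasilinear function, and their number of actions grows polynomially in $P$ and $\ell$. We do not claim (1) for Bellman's equation or for a fixed number of actions. The algorithm of Theorem 3 is economical in evaluations of Γ, but not in other operations.

Several ideas are borrowed.

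- Hiding a scalar fixed point in nested intervals is standard, compare [14].
- Forcing a new inner search at each step of an outer search is the idea behind the log-squared lower bound for Tarski fixed points in [5]. Those maps are not contractions, and by [3] no such bound holds for contractions in a fixed dimension. We place each inner search on its own set of small measure, which leaves $P$ unchanged.
- The passage to randomized algorithms follows a pattern familiar from optimization, see [2].
- Theorem 1 is a classical span argument, see [9].
- Theorem 3 uses balanced queries as in [3], weights as in [8], the variational formula of [11], and thresholding in the spirit of [1].

Section 2 defines the problem and Section 3 analyzes two iterations. Section 4 proves the lower bound, using densities that do not depend on the state. Section 5 proves the upper bound for general densities.

## 2 Quasilinear Contraction Mappings

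Let $S=[0,1]^d$ carry Lebesgue measure λ. Let $B_d$ be the space of continuous functions on $S$ with the sup norm $\|\cdot\|$. The next two definitions follow [13].

**Definition 1.** A function $f:\mathbb R^m\to\mathbb R$ is *quasilinear* if it is continuous, nondecreasing in every argument, and $f(x_1+c,\dots,x_m+c)=f(x)+c$ for all real $c$.

Let $u_1,\dots,u_m\in B_d$. Let $p_1,\dots,p_m$ be Markov transition densities whose operators $E_kV(s)=\int_SV(t)p_k(t|s)\,dt$ map $B_d$ into itself.

**Definition 2.** For $\beta\in(0,1)$ and $P\ge1$, the class $\mathcal Q(\beta,P)$ consists of the mappings

$$\Gamma(V)(s)=f\big(u_1(s)+\beta E_1V(s),\dots,u_m(s)+\beta E_mV(s)\big)$$

with any finite $m$, any quasilinear $f$, and $\|p_k(\cdot|s)\|_{L_2}\le P$ for all $k$ and $s$.

Definition 1 gives

$$\beta\min_kE_k(V-W)(s)\le\Gamma(V)(s)-\Gamma(W)(s)\le\beta\max_kE_k(V-W)(s). \tag{2}$$

Hence Γ is a β-contraction. Its fixed point $V^*$ satisfies

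$$\|W-V^*\|\le H\,\|\Gamma(W)-W\|,\qquad \|\Gamma(W)-W\|\le2\,\|W-V^*\|. \tag{3}$$

Put $\kappa=1/(16P^2)$. By the Cauchy–Schwarz inequality, a set of measure at most κ has transition probability at most $1/4$. So for $a,b\ge0$,

$$|V-W|\le a+b\,1_D\ \text{ and }\ \lambda(D)\le\kappa\quad\Longrightarrow\quad\|\Gamma(V)-\Gamma(W)\|\le\beta a+b/4. \tag{4}$$

Fix $s\in S$ and $\varepsilon\in(0,1/2]$. A number $\hat V$ is an *ε-approximation* if

$$|\hat V-V^*(s)|\le\varepsilon\,\|V^*\|. \tag{5}$$

An algorithm knows $d,s,\beta,P$ and ε. In one *step* it chooses $W\in B_d$, depending on earlier answers, and receives the whole function $\Gamma(W)$. All other operations are free.

Let $n(\varepsilon,\beta,P)$ be the least number of steps with which a deterministic algorithm computes an ε-approximation for every $\Gamma\in\mathcal Q(\beta,P)$. Let $n^{\rm ran}(\varepsilon,\beta,P)$ be the corresponding number for randomized algorithms that succeed with probability at least $2/3$ for every Γ. None of our bounds depends on $d$, so we omit it from the notation.

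The lower bound will also hold for the weaker requirement used in [13],

$$|\hat V-V^*(s)|\le\varepsilon\max\big(\|V^*\|,\|V^*\|_{F_d}\big), \tag{6}$$

where $F_d$ is the weighted Sobolev space with weights $\gamma_{d,j}$. We need this norm only for functions of the first variable, for which

$$\|V\|_{F_d}^2=V(0)^2+\gamma_{d,1}^{-1}\int_0^1V'(s_1)^2\,ds_1 .$$

## 3 Algorithms

We begin with the simple iteration $V_0=0$, $V_{n+1}=\Gamma(V_n)$. Two densities $p,p'$ with $L_2$ norm at most $P$ have a nonnegative inner product. Therefore

$$\|p-p'\|_{L_1}\le\|p-p'\|_{L_2}\le\sqrt2\,P.$$

Write $\operatorname{osc}V=\max V-\min V$. Then (2) yields

$$\operatorname{osc}\big(\Gamma(V)-\Gamma(W)\big)\le(P/\sqrt2)\operatorname{osc}(V-W).$$

By (3), $\operatorname{osc}V_1\le4\|V^*\|$. Hence $\operatorname{osc}(V_{n+1}-V_n)\le4(P/\sqrt2)^n\|V^*\|$.

Let $c$ be any value of $V_{n+1}-V_n$, and put $Z=V_n+Hc$. Then $\Gamma(Z)-Z=V_{n+1}-V_n-c$, and (3) gives $\|Z-V^*\|\le4H(P/\sqrt2)^n\|V^*\|$. We have proved the following.

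**Theorem 1.** *If $P<\sqrt2$, then*

$$n(\varepsilon,\beta,P)\le2+\frac{\ln(4H/\varepsilon)}{\ln(\sqrt2/P)}.$$

For larger $P$ the oscillation need not decay quickly. What remains true is that errors confined to a small set can be removed quickly, even if the set is unknown. We will use this in Section 5.

**Lemma 1.** *Let $\Gamma:B_d\to B_d$ satisfy (4) and have fixed point $V^*$. Let $X\in B_d$ satisfy $\|X-V^*\|\le3$, and let $\delta\in(0,1)$. In $\lceil\log_2(1/\delta)\rceil+1$ steps one can compute $Z\in B_d$ such that*

$$\|Z-V^*\|\le\beta a+\delta\quad\text{for every }a\ge0\text{ with }\lambda\{|X-V^*|>a\}\le\kappa.$$

*Proof.* Put $X_0=X$ and $b_n=3\cdot2^{-n}$. Let $X_{n+1}(s)$ be the point nearest to $X_n(s)$ in the interval with center $\Gamma(X_n)(s)$ and radius $b_n/4$. These functions are continuous and do not depend on $a$.

Let $D=\{|X-V^*|>a\}$. We show by induction that $|X_n-V^*|\le a+b_n1_D$. This is clear for $n=0$. If it holds for $n$, then (4) gives

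$$\|\Gamma(X_n)-V^*\|\le\beta a+b_n/4. \tag{7}$$

Hence $|X_{n+1}-V^*|\le a+b_{n+1}$ everywhere.

For $s\notin D$, the point $X_n(s)$ lies in $[V^*(s)-a,V^*(s)+a]$. By (7), this interval meets the one onto which we project. So it contains $X_{n+1}(s)$ too, and the induction is complete.

Take $Z=\Gamma(X_n)$ with $n=\lceil\log_2(1/\delta)\rceil$ and apply (7). □

## 4 The *IID* Case

In this section the densities do not depend on the current state. We construct a finite random family of mappings that share the same $u_k$ and $p_k$ and differ only in $f$.

The plan is as follows. The values of $V^*$ on $q\approx P^2/2$ large sets encode $J$ blocks of random bits. Each block has its own small sets. On these sets Γ performs a scalar search of length $N$, but only if the argument already encodes that block correctly. Until this search is finished, its error saturates the values of Γ on the large sets and conceals all later blocks. Behind the last block is a sign that shifts the whole fixed point. Finding it takes more than $JN$ steps.

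**Parameters.** Fix $P_0>\sqrt2$ and let $P\ge P_0$. Put

$$q=\max\big(2,\lfloor P^2/2\rfloor\big),\qquad Q=4q+1,\qquad c_0=\tfrac12\big(1-\max(2/P_0^2,\,1/2)\big).$$

Then $P^2/4\le q\le(1-2c_0)P^2$. Let $M=2^L$ be the least power of two that is at least $20(q\ell)^3/c_0$. We assume that

$$H\ge M^{32}. \tag{8}$$

Since $\ell\ge\ln4$, this follows from $H\ge(P\ell)^C$ for a suitable $C=C(P_0)$. In particular $\beta\ge3/4$. Set

$$N=\Big\lfloor\frac{\ln H}{12\ln M}\Big\rfloor,\qquad J=\Big\lfloor\frac{q\ell}{8L\ln Q}\Big\rfloor,\qquad \eta=M^{-3N-8}.$$

By (8) we have $\ell\ge22L$. Also $q/\ln Q\ge0.9$. It follows that

$$2\le N\le\ell,\qquad 2\le J\le q\ell,\qquad \eta\ge H^{-1/2}\ge 8q/H,\qquad Q^{JL/q}\le e^{\ell/8}\le H^{1/4}/\varepsilon. \tag{9}$$

**The outer search.** Write each $r\in\{1,\dots,JL\}$ as $r=(b(r)-1)q+i(r)$ with $1\le i(r)\le q$. Put

$$h_r=(q+1-i(r))\,Q^{-b(r)},\qquad g_j=\tfrac12Q^{-b(jL)}\quad(1\le j\le J).$$

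Let $\sigma\in\{0,1\}^{JL}$. Its $j$th block $\sigma^{(j)}$ consists of the bits $\sigma_r$ with $(j-1)L<r\le jL$. Define

$$c_{j,i}=\sum_{r\text{ in block }j,\ i(r)=i}\sigma_rh_r,\qquad c_i=\sum_{j=1}^Jc_{j,i},\qquad c^\sigma=(c_1,\dots,c_q).$$

Summing geometric series gives

$$0\le c_i\le1/4,\qquad 0\le c_{j+1,i}\le4q\,g_j. \tag{10}$$

The next lemma says that every block can be read monotonically from the standpoint of every coordinate. Lipschitz constants refer to the sup norm.

**Lemma 2.** *For all $j\le J$ and $i\le q$ there is a continuous piecewise linear function $A_{j,i}(x_1,\dots,x_q)$, not depending on σ, with the following properties.*

*(a) It is a nondecreasing function of the differences $x_{i'}-x_i$, $i'\ne i$, with Lipschitz constant at most $M^4/g_j$ in these differences.*

*(b) The number $a_{j,i}=A_{j,i}(c^\sigma)$ is an integer in $[0,M^4/(2g_j)]$ and depends only on $\sigma^{(1)},\dots,\sigma^{(j)}$.*

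*(c) When the earlier blocks are fixed, the $M$ choices of $\sigma^{(j)}$ give $M$ different values of $a_{j,i}$.*

*Proof.* Fix $i'\ne i$, and consider only the indices $r$ with $i(r)\in\{i,i'\}$. Put $\tilde\sigma_r=\sigma_r$ if $i(r)=i'$, and $\tilde\sigma_r=1-\sigma_r$ if $i(r)=i$. Up to an additive constant, $c_{i'}-c_i$ equals $\sum_r\tilde\sigma_rh_r$.

At most one later index has the same value of $b$ as $r$. If there is one, its $h$ is smaller than $h_r$ by at least $Q^{-b(r)}$. Also $h_r\ge Q^{-b(r)}$. Therefore

$$h_r-\sum_{r'>r}h_{r'}\ge Q^{-b(r)}-2q\sum_{b>b(r)}Q^{-b}=\tfrac12Q^{-b(r)}.$$

So $c_{i'}-c_i$ increases strictly with the lexicographic order of $\tilde\sigma$. Two strings that differ at some $r\le jL$ give values at least $g_j$ apart.

To each possible value of $c_{i'}-c_i$ assign the integer with binary digits $(\tilde\sigma_r)_{r\le jL}$, most significant first. Interpolate linearly and extend by constants. The resulting function $R_{i'}$ is nondecreasing and has Lipschitz constant at most $1/g_j$. By (10), its values lie in $[0,1/(2g_j)]$.

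Let $i_0,i_1,\dots$ be the values of $i(r)$ other than $i$ that occur in block $j$. There is at least one, because $L,q\ge2$, and there are at most $\min(q,L)$. With $w=2\lceil L/q\rceil$, put

$$A_{j,i}(x)=\sum_l2^{wl}R_{i_l}(x_{i_l}-x_i).$$

The coefficients sum to at most $2^{w\min(q,L)}\le M^4$. This proves (a) and (b).

Now fix the earlier blocks. Then $R_{i_l}(c_{i_l}-c_i)$ is a known integer plus an integer in $[0,2^w)$. The latter encodes the bits of block $j$ with $i(r)\in\{i,i_l\}$. After the known part is subtracted from $a_{j,i}$, its expansion in base $2^w$ gives all these integers, and hence the whole block. This proves (c). □

**The inner searches.** The *core* of an interval $I$ is the concentric closed interval of length $|I|/M^2$. For each $j$, start with $I_{j,0}=[-1/2,1/2]$. For $\nu=1,\dots,N$, cut the core of $I_{j,\nu-1}$ into $M$ equal closed intervals, and let $I_{j,\nu}$ be one of them. Thus $|I_{j,\nu}|=M^{-3\nu}$. Let $\zeta_j$ be the center of $I_{j,N}$.

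Let $\chi_j$ send the endpoints of each $I_{j,\nu}$, $0\le\nu\le N$, to the corresponding endpoints of its core. Interpolate linearly and extend by constants. The cores are nested, so $\chi_j$ is nondecreasing.

Between corresponding endpoints of $I=I_{j,\nu-1}$ and $I_{j,\nu}$, the argument changes by at least $|I|/3$ and the value by at most $|I|/M^2$. On $I_{j,N}$ the slope is $1/M^2$. Hence $\chi_j$ has Lipschitz constant at most $3/M^2$. Moreover $|\chi_j|\le1/2$ and $\chi_j(\zeta_j)=\zeta_j$. Outside the interior of $I_{j,\nu}$, the function $\chi_j$ is determined by $I_{j,1},\dots,I_{j,\nu}$.

For $r\ge0$ write $[y]_r=\max(-r,\min(y,r))$. Define

$$\varphi_{j,i}(a,z)=a+\big[\chi_j(z-a_{j,i})\big]_{(1-|a-a_{j,i}|)_+},\qquad \theta_{j,i}=a_{j,i}+\zeta_j.$$

The second term of $\varphi_{j,i}$ is 1-Lipschitz in $a$. So $\varphi_{j,i}$ is nondecreasing in both arguments, with Lipschitz constants $2$ in $a$ and $3/M^2$ in $z$. Furthermore

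$$\varphi_{j,i}(a_{j,i},\theta_{j,i})=\theta_{j,i},\qquad \varphi_{j,i}(a,z)=a\quad\text{if }|a-a_{j,i}|\ge1. \tag{11}$$

**The quasilinear function.** Let $K=q(J+1)$. We label the coordinates of $x\in\mathbb R^K$ by $i\le q$ and by the pairs $(j,i)$, and use $k$ for either kind of label. Put

$$\omega_j=g_jM^{-5},\qquad z_{j,i}=\frac{M(x_{j,i}-x_i)}{\omega_j},\qquad \eta_j=(J+1-j)\,\eta\,g_j.$$

Choose a sign $\xi\in\{-1,1\}$. Starting from $G_{J+1,i}=\xi\eta_J$, define for $j=J,\dots,1$

$$G_{j,i}=\frac{1-\beta}{\beta}\,c_{j,i}+\Big[\,4M^{3N}\eta_j\,(z_{j,i}-\theta_{j,i})+G_{j+1,i}\Big]_{\eta_j}. \tag{12}$$

By (9) and (10), $(1-\beta)c_{j+1,i}/\beta\le8qg_j/H\le\eta g_j$. Also $\eta g_j+\eta_{j+1}\le\eta_j$ for $j<J$. Therefore

$$|G_{j+1,i}|\le\eta_j\qquad(1\le j\le J). \tag{13}$$

Finally, let

$$F_i(x)=x_i+G_{1,i},\qquad F_{j,i}(x)=F_i(x)+\frac{\omega_j}{\beta}\,\varphi_{j,i}\big(A_{j,i}(x),z_{j,i}\big). \tag{14}$$

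**Lemma 3.** *Every $F_k$ is quasilinear.*

*Proof.* Each $F_k$ has the form $x_i+\Phi$, where Φ is a nondecreasing function of the differences $x_{k'}-x_i$, $k'\ne i$. The term $G_{1,i}$ contributes at most

$$\sum_{j=1}^J4M^{3N}\eta_j\,\frac M{\omega_j}\le\frac{4J^2}{M^2}\le\frac12$$

to the Lipschitz constant of Φ. The last term in (14) contributes at most

$$\frac{\omega_j}{\beta}\Big(\frac{2M^4}{g_j}+\frac3{M^2}\cdot\frac M{\omega_j}\Big)=\frac5{\beta M}\le\frac12.$$

Thus Φ is 1-Lipschitz. Raising $x_i$ by $y$ lowers Φ by at most $y$, and raising another coordinate does not lower Φ. So $F_k$ is nondecreasing. Adding a constant to all coordinates leaves Φ unchanged. □

**The densities and payoffs.** All data will depend only on the first variable, and we identify an interval with the slab above it. Choose disjoint closed intervals $T_i$ of length $1/P^2$ and $T_{j,i}$ of length $1/(MP^2)$ in $[0,1]$. Their total length is $(q/P^2)(1+J/M)\le1-c_0$. We can therefore leave gaps of length at least $c_0/K$ between them. Put

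$$p_i=P^2\,1_{T_i},\qquad p_{j,i}=(1-1/M)\,P^2\,1_{T_i}+P^2\,1_{T_{j,i}}.$$

These are probability densities bounded by $P^2$, so their $L_2$ norms are at most $P$.

Cut $[0,1]$ at the midpoints of the gaps between consecutive intervals. Let $U_k$ equal $2$ on the piece containing $T_k$, fall linearly to $-2$ across the adjoining half gaps, and equal $-2$ elsewhere. Then $\max_kU_k\equiv2$, and $U_k=-2$ on $T_{k'}$ for $k'\ne k$. The Lipschitz constant of $U_k$ is at most $8K/c_0\le M$.

We use $m=2K$ actions. The first $K$ have payoff $0$ and density $p_k$. The other $K$ have payoff $U_k$ and density $p_1$. By Lemma 3, the function $f(x,x')=\max_k\min(F_k(x),x'_k)$ is quasilinear. We obtain the following member of $\mathcal Q(\beta,P)$:

$$\Gamma(W)(s)=\max_k\min\big(F_k(x),\,x_1+U_k(s)\big),\qquad x_k=\beta\int_SW\,p_k. \tag{15}$$

**The fixed point.** Put $\Delta=H\eta_J$. By (8) and (9),

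$$\Delta=\tfrac12H\eta\,Q^{-\lceil JL/q\rceil}\ge\frac{\varepsilon H^{1/4}}{2Q}>8\varepsilon MH^{1/8}. \tag{16}$$

**Lemma 4.** *Fix σ and all the intervals $I_{j,\nu}$. No number satisfies (5) for both values of ξ. If $\gamma_{d,1}\ge H^{-1/4}$, the same is true of (6).*

*Proof.* Define

$$v_i=c_i/\beta+\xi\Delta,\qquad v_{j,i}=v_i+\omega_j\theta_{j,i}/\beta.$$

Let $x^*$ be the vector in (15) for a function that equals $v_k$ on every $T_k$. Then $x_i^*=c_i+\beta\xi\Delta$, so $A_{j,i}(x^*)=a_{j,i}$. Also $z_{j,i}=\theta_{j,i}$.

By (13), the brackets in (12) have no effect at $x^*$. Hence $G_{1,i}=(1-\beta)c_i/\beta+\xi\eta_J=(1-\beta)v_i$. Together with (11), this shows that $F_k(x^*)=v_k$ for all $k$.

Lemma 2(b) gives $|\omega_j\theta_{j,i}|\le1/4$. Consequently $|v_k|\le1+\Delta$ and $|v_k-x_1^*|\le2$. The function

$$V(s)=\max_k\min\big(v_k,\,x^*_1+U_k(s)\big)$$

therefore equals $v_k$ on $T_k$. It follows that $\Gamma(V)=V$, so $V=V^*$.

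The values of $V$ lie between $\min_kv_k$ and $\max_kv_k$, and its Lipschitz constant is at most $M$. By (16) and $\varepsilon\le1/2$, the tolerance in (5), or in (6), is at most

$$\varepsilon\big(1+\Delta+MH^{1/8}\big)<3\Delta/4.$$

Changing ξ from $-1$ to $1$ raises each $v_k$ by $2\Delta$ and raises $x_1^*$ by $2\beta\Delta$. It thus raises $V^*(s)$ by at least $3\Delta/2$, which exceeds the sum of the two tolerances. □

We can now prove the main result.

**Theorem 2.** *For every $P_0>\sqrt2$ there are $c,C>0$ such that, for all $d\ge1$, $P\ge P_0$, $\varepsilon\le1/2$ and $H\ge(P\ell)^C$,*

$$n(\varepsilon,\beta,P)\ \ge\ n^{\rm ran}(\varepsilon,\beta,P)\ \ge\ c\,\frac{P^2\,\ell\,\ln H}{\ln P\,\ln^2(P\ell)}.$$

*The bound already holds for a family in which only $f$ is unknown, all data depend on one variable, and the densities are independent of the state and bounded by $P^2$. It also holds for the criterion (6) if $\gamma_{d,1}\ge H^{-1/4}$.*

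*Proof.* Make all choices uniformly and independently, in the order

$$\sigma^{(1)},I_{1,1},\dots,I_{1,N},\quad\dots,\quad\sigma^{(J)},I_{J,1},\dots,I_{J,N},\quad\xi.$$

We show that a deterministic algorithm with $JN$ steps succeeds with probability at most $3/5$. Averaging over random choices then gives $n^{\rm ran}>JN$. By (15), we may assume that in each step the algorithm submits a vector $x\in\mathbb R^K$ and receives all the values $F_k(x)$.

Consider step number $(j-1)N+\nu$, where $1\le\nu\le N$. Define the *provisional answer* to $x$ by making three changes in (12) and (14).

1. For $j'>j$, replace $\varphi_{j',i}(a,z)$ by $a$.
2. Replace $\chi_j$ by the function built in the same way from $I_{j,0},\dots,I_{j,\nu}$ alone.
3. Replace $G_{j,i}$ by $(1-\beta)c_{j,i}/\beta\pm\eta_j$. Use the plus sign if and only if $z_{j,i}-a_{j,i}$ lies to the right of the center of $I_{j,\nu}$.

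The provisional answer depends only on $x$ and on the choices up to and including $I_{j,\nu}$. Call the step *lucky* if at least one of the following holds for some $i$:

$$|A_{j',i}(x)-a_{j',i}|<1\ \text{ for some }j'>j,\qquad\qquad z_{j,i}-a_{j,i}\in\operatorname{int}I_{j,\nu}. \tag{17}$$

If the step is not lucky, the provisional answer is the true one. Change 1 has no effect by (11). Change 2 has no effect because $\chi_j$ is evaluated only outside the interior of $I_{j,\nu}$. As for change 3, the number $z_{j,i}-a_{j,i}$ also lies outside the interior of $I_{j,N}$. So $|z_{j,i}-\theta_{j,i}|\ge M^{-3N}/2$. The first term inside the bracket in (12) then has modulus at least $2\eta_j$. By (13), the bracket equals $\pm\eta_j$ with the stated sign.

Now run the algorithm on provisional answers. The vector $x$ submitted at a step is determined by the choices that entered the earlier provisional answers.

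For $j'>j$, condition on all choices preceding $\sigma^{(j')}$. This fixes $x$. By Lemma 2(c), $a_{j',i}$ is uniform on $M$ distinct integers. So the first event in (17) has probability at most $2/M$ for given $j'$ and $i$.

Next, condition on all choices preceding $I_{j,\nu}$. This fixes $x$ and $a_{j,i}$. The $M$ candidates for $I_{j,\nu}$ have disjoint interiors. So the second event has probability at most $1/M$ for given $i$.

The probability that some step is lucky is therefore at most

$$JN\cdot\frac{2Jq}{M}\le\frac{2(q\ell)^3}{M}\le\frac1{10}.$$

If no step is lucky, the provisional run coincides with the true run. The output of the provisional run does not depend on ξ, so by Lemma 4 it is correct with probability at most $1/2$. The true run thus succeeds with probability at most $1/2+1/10$.

Finally, $JN\ge q\ell\ln H/(384\,L\ln Q\ln M)$. Here $q\ge P^2/4$ and $\ln Q=O(\ln P)$, while $L$ and $\ln M$ are $O(\ln(P\ell))$ with constants depending on $P_0$. □

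The function $f$ above is continuous and piecewise linear. By [10], such a function is a maximum of minima of its affine pieces. Since $f$ is quasilinear, the gradient of each piece is a probability vector. Hence (15) is the Shapley operator of a zero-sum game with finitely many actions, whose transition densities are mixtures of the $p_k$.

## 5 General Markov transition densities

We now show that Theorem 2 is nearly sharp, even when the densities depend on the state. We use only (4) and its consequence (3).

The algorithm works in *stages*. A stage starts from $V_0$ and $R>0$ with $\|V_0-V^*\|\le R$, and it reduces the error bound to $R/(2H)$. The mapping $W\mapsto(\Gamma(V_0+RW)-V_0)/R$ also satisfies (4). We may therefore assume that $V_0=0$ and $\|V^*\|\le1$. Put

$$\delta=\frac1{20H^3},\qquad \tau=\frac\kappa4.$$

A *guess* is a bounded probability density $\rho(s,y)$ on $S\times[-2,2]$ that is constant in $s$ on each cell of some finite Borel partition of $S$. We write $\rho(T)$ for the mass it gives to a set $T$. Its *score* is

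$$\Psi(\rho)=\frac1{2\delta}\int_{\mathcal B}\ln\rho,\qquad \mathcal B=\{(s,y):|y-V^*(s)|\le\delta\}.$$

Scores are used only in the analysis. The band $\mathcal B$ has measure $2\delta$, so Jensen's inequality gives $\Psi\le\ln(1/(2\delta))$. The uniform guess has score $\ln(1/4)$.

The algorithm keeps a finite list of guesses $\rho_e$ with positive weights $w_e$. It starts with the uniform guess, with weight 1. Its queries come from the next lemma.

**Lemma 5.** *For any such list there are a Borel function $X:S\to[-2,2]$ with finitely many values and numbers $r_e>0$ such that*

$$\rho_e\{|y-X(s)|>r_e\}=\tau\quad\text{for all }e, \tag{18}$$

*and, for every Borel set $D\subset S$,*

$$\sum_ew_e\,\rho_e\{s\in D,\ y>X(s)+r_e\}=\sum_ew_e\,\rho_e\{s\in D,\ y<X(s)-r_e\}. \tag{19}$$

*Proof.* Take a common partition for all guesses. Minimize

$$\sum_ew_e\Big(\tau r_e+\int\big(|y-X(s)|-r_e\big)_+\,\rho_e(s,y)\,ds\,dy\Big)$$

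over real $r_e$ and functions $X$ that are constant on the cells. Truncating $X$ to $[-2,2]$, and then each $r_e$ to $[0,4]$, does not increase this expression. So a global minimizer exists in these ranges.

The expression is differentiable in each variable because the $\rho_e$ are densities. The derivative in $r_e$ gives (18), which forces $r_e>0$. The derivative in the value of $X$ on a cell gives (19) for that cell. All integrands are constant in $s$ on a cell. So (19) holds for Borel subsets of a cell, and hence for every $D$. □

One *round* of the algorithm has three parts.

1. Take $X$ and $r_e$ from Lemma 5. By Lusin's theorem there is $X'\in B_d$ with $\|X'\|\le2$ that equals $X$ outside a set of measure at most $\kappa/2$. Apply Lemma 1 to $X'$ to obtain $Z$.

2. Evaluate $\Gamma(Z)$. If $\|\Gamma(Z)-Z\|\le10\delta H$, end the stage and return $Z$. By (3) we then have $\|Z-V^*\|\le1/(2H)$.

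3. Otherwise let $T_e=\{|y-X(s)|>r_e\}$. Let $T_e^-$ be the part of $T_e$ on the side away from $Z$:
$$T_e^-=\{Z(s)\ge X(s),\ y<X(s)-r_e\}\cup\{Z(s)<X(s),\ y>X(s)+r_e\}.$$
Call $\rho_e$ *active* if $\rho_e(T_e^-)\ge\tau/4$. Replace each active guess by the two guesses
$$\rho_e'=\frac{\rho_e\,(1+1_{T_e})}{1+\tau},\qquad \rho_e''=\frac{\rho_e\,(1-1_{T_e^-})}{1-\rho_e(T_e^-)},$$
and give each of them weight $w_e/4$.

**Lemma 6.** *In a round that does not end the stage, the total weight is multiplied by at most $5/6$. Moreover, for each active guess, one of its two replacements has score at least $\Psi(\rho_e)+\tau/4$.*

*Proof.* Apply (19) to the set $\{Z\ge X\}$ and to its complement. With (18), this shows that the weighted mean of $\rho_e(T_e^-)$ is $\tau/2$. Each of these masses is at most τ, so the active guesses carry at least a third of the weight. They lose half of it. This proves the first claim.

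For the second claim, suppose first that $\lambda\{|X-V^*|>r_e+\delta\}>\kappa/2=2\tau$. The part of $\mathcal B$ above this set lies in $T_e$. Hence

$$\Psi(\rho_e')\ge\Psi(\rho_e)+2\tau\ln2-\ln(1+\tau)\ge\Psi(\rho_e)+\tau/4.$$

In the opposite case, Lemma 1 applies to $X'$ with $a=r_e+\delta$. It gives $\|Z-V^*\|\le\beta r_e+2\delta$. If $r_e\le3\delta H$, then (3) yields $\|\Gamma(Z)-Z\|\le10\delta H$, and the stage would have ended. So $(1-\beta)r_e>3\delta$.

On $\mathcal B$ we now have $|y-Z(s)|\le\beta r_e+3\delta<r_e$. On $T_e^-$ we have $|y-Z(s)|>r_e$. The two sets are disjoint, and therefore

$$\Psi(\rho_e'')=\Psi(\rho_e)-\ln\big(1-\rho_e(T_e^-)\big)\ge\Psi(\rho_e)+\tau/4.\qquad\square$$

Follow the initial guess through the rounds, passing to the better replacement whenever the current guess is replaced. Since scores are bounded above, this happens at most $n_0=(4/\tau)\ln(2/\delta)$ times. So the list always contains a guess of weight at least $4^{-n_0}$.

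After $n$ rounds that do not end the stage, we thus have $(5/6)^n\ge4^{-n_0}$, and so $n\le8n_0$. Each round takes $\lceil\log_2(1/\delta)\rceil+2$ steps. A stage therefore takes $O(P^2\ln^2(2H))$ steps.

It remains to count the stages. If $\Gamma(0)=0$, then $V^*=0$. Otherwise we start from $V_0=0$ and $R=H\|\Gamma(0)\|$. By (3), $\|V^*\|\le R\le2H\|V^*\|$. After $\lceil\ell/\ln(2H)\rceil\le2\ell/\ln(2H)$ stages, the error is at most $\varepsilon\|V^*\|$. This proves the following theorem.

**Theorem 3.** *There is an absolute constant $C'$ such that, for all $d\ge1$, $P\ge1$, $\beta\in(0,1)$ and $\varepsilon\le1/2$,*

$$n(\varepsilon,\beta,P)\le C'\,P^2\,\ell\,\ln(2H).$$

*The algorithm is deterministic and satisfies (5) at all points $s$ simultaneously.*

Under the assumptions of Theorem 2, the two bounds differ by a factor $O(\ln^3(P\ell))$. For the dependence on the discount factor alone, Theorems 1–3 give the following.

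**Corollary 1.** *Fix $\varepsilon\le1/2$ and $P$, and let $\beta\to1$. If $P<\sqrt2$, then $n(\varepsilon,\beta,P)=O(\ln H)$. If $P>\sqrt2$, then for β sufficiently close to 1,*

$$c_1\Big(\frac{\ln H}{\ln\ln H}\Big)^2\ \le\ n^{\rm ran}(\varepsilon,\beta,P)\ \le\ n(\varepsilon,\beta,P)\ \le\ c_2\,(\ln H)^2,$$

*where $c_1,c_2>0$ depend only on ε and $P$.*

We have not determined the exact power of $\ln\ln H$, the behavior at $P=\sqrt2$, or whether the second logarithm is needed when $f$ is convex.
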